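\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ISE}{\mathrm{ISE}}
\begin{document}

\begin{frontmatter}
\title{How heavy can the errors be in extended t-process regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which independent errors the fitted extended t-process predictor can
tolerate. For Student errors with fewer than two degrees of freedom, its error
diverges as fast as that of the raw data. With one covariate and a bounded
signal-to-noise parameter, two degrees of freedom already give the Gaussian minimax
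rate up to logarithms. In that setting the dividing line for general centred errors
lies strictly inside the normal domain of attraction: the errors smaller than
$\sqrt n$ must carry at least half of the sum of squares, and any larger share
suffices. Changing one hyper-prior restores consistency for every tail index above one.
\end{abstract}

\begin{keyword}
Functional data \sep Maximum a posteriori \sep Heavy tails \sep Domain of attraction
\end{keyword}
\end{frontmatter}

\section{Introduction}

Suppose that $m$ curves are each observed at $n$ points,
\begin{equation}\label{model}
y_{ij}=f_i(x_{ij})+\eps_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,m,
\end{equation}
with covariates $x_{ij}\in\mathbb{R}^p$ and unknown functions $f_i$. Gaussian process
regression (GPR) models both $f_i$ and the errors as Gaussian. The extended t-process
regression (eTPR) model of \citet{WSL} multiplies their covariances by one inverse
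gamma variable per curve. To guard against outliers, \citet{WLS} fit the degrees of
freedom and the kernel parameters of this model by maximum a posteriori (MAP)
estimation. In Case (2) of their simulations the errors are independent $t_2$
variables. We ask how much further one can go: for which error distributions is their
predictor consistent?

When the kernel parameters are given, eTPR and GPR have the same predictor
\citep{Shah,WNLS}; see \citet{Breusch} for the analogue in linear models. This
predictor is a linear smoother, so one might expect a moment of order above one to be
enough, as it is for a sample mean. The parameters, however, are chosen from the same
heavy-tailed data, and the results we know do not cover this. \citet{Moll} obtain
optimal rates for kernel ridge regression with a fixed kernel, a prescribed penalty and
at least three moments. \citet{HW} treat least squares over a given class. With a
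learned squared exponential kernel, the adaptive rates of \citet{VZ} and the likelihood
theory of \citet{Qaqish} are for Gaussian errors, and the ill-posedness found by
\citet{KO} is for noiseless data. In density estimation, likelihood-based bandwidths
are known to be sensitive to tails \citep{Hall}.

This paper gives the following answer.
(a) If the tail index is below two, the mean squared error of the MAP predictor is of
the same order as the average squared noise, which tends to infinity. Estimating the
degrees of freedom does not prevent this.
(b) For one covariate and a bounded signal-to-noise parameter, we decide consistency
for every centred error law outside one boundary case. Membership of the normal domain
of attraction, which characterizes asymptotic normality of the Student statistic
\citep{GGM}, is necessary but not sufficient. The further condition has the sharp
constant $1/2$. It holds for $t_2$ and for every law with finite variance, and it
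yields adaptive rates.
(c) In the setting of (b), a different prior for the inverse squared lengthscale gives
consistency for all tail indices above one.

Section 2 describes the estimator and states the theorems, Section 3 applies them to
particular distributions, and Section 4 discusses their scope. The proofs are in the
Supplementary Material, which follows the references.

\section{Methodology}
\subsection{eTPR model}

Write $y_i=(y_{i1},\dots,y_{in})^\top$. The working model is
\[
y_i\mid r_i\sim N\bigl(0,r_i(\sigma^2I+K_i)\bigr),\qquad r_i\sim IG(\nu,\nu-1),
\]
independently over $i$. Here $IG$ is the inverse gamma distribution, and $K_i$ is the
matrix at the points $x_{i1},\dots,x_{in}$ of the kernel
\begin{equation}\label{kernel}
v_i\exp\Bigl(-\frac12\sum_{q=1}^p w_{i,q}(x_q-x_q')^2\Bigr)
+\sum_{q=1}^p a_{i,q}x_qx_q'.
\end{equation}
The data themselves come from \eqref{model}, with $m$ and $p$ fixed and $n\to\infty$.
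We always assume the following.

\smallskip\noindent
(C1) The $x_{ij}$ are independent and uniform on $[0,1]^p$, and the $f_i$ are fixed
bounded functions.

\noindent
(C2) The $\eps_{ij}$ are independent copies of a nondegenerate variable $\eps$, they are
independent of the design, and $\EE|\eps|^c<\infty$ for some $c>0$.

\smallskip\noindent
Random $f_i$, independent of the design and the errors, are covered by conditioning.

\subsection{Estimation procedure}

We use the priors of \citet{WLS}. They are log-normal for $\sigma^2$, $v_i$ and
$a_{i,q}$, gamma for $1/w_{i,q}$, and proportional to $\nu^{-2}$ for $\nu>1$. Fix
$\Lambda\in(0,\infty]$ and restrict the parameters by $v_i/\sigma^2\le\Lambda$. The MAP
estimate is any point of this set at which the log posterior density is within $1$ of
its supremum. The original procedure has $\Lambda=\infty$. A finite $\Lambda$, however
large, is the usual numerical floor on the nugget. No other parameter is restricted.

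For one curve, drop the index $i$ and put
\[
\lambda=v/\sigma^2,\qquad h_q=w_q^{-1/2},\qquad
A=\operatorname{diag}(a_q/\sigma^2),\qquad\theta=(\lambda,h,A).
\]
Let $G=G_h$ be the matrix of the exponential factor in \eqref{kernel}, and let $X$ be
the $n\times p$ design matrix. Define
\begin{equation}\label{profile}
R=I+\lambda G+XAX^\top,\qquad Q=y^\top R^{-1}y,\qquad F(\theta)=\log|R|+n\log Q .
\end{equation}
Thus $F$ is the profile criterion of GPR. Our proofs use the estimator only through
Lemma~\ref{reduce}, in which $\nu$, $\sigma^2$ and these priors together account for
an error $O(\log^2n)$ in the criterion. Theorems 1 and 2 therefore also hold for the
spike and slab version of \citet{WLS}, and for the maximum likelihood estimator when it
exists.

\subsection{Prediction and consistency}

Let $\hat f_i$ be the predictive mean at the estimated parameters, and put
\[
\MSE=\frac1{mn}\sum_{i,j}\{\hat f_i(x_{ij})-f_i(x_{ij})\}^2,\qquad
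\ISE=\frac1m\sum_i\int_{[0,1]^p}(\hat f_i-f_i)^2 .
\]
Let $L(t)=\EE\{\eps^21(|\eps|\le t)\}$. We say that $\eps$ has \emph{index}
$\alpha\in(0,2]$ if $L$ is regularly varying with exponent $2-\alpha$. For $\alpha<2$
this means that $\PP(|\eps|>t)$ is regularly varying with exponent $-\alpha$. For
$\alpha=2$ it means that $\eps$ is in the normal domain of attraction, which includes
every law with finite variance. When $\eps$ has an index, choose $b_n\to\infty$ with
$nL(b_n)\sim b_n^2$, and set
\[
s_n^2=b_n^2/n=n^{2/\alpha-1+o(1)}.
\]
This is the order in probability of $n^{-1}\sum_j\eps_{ij}^2$. We write
$Z_n\asymp_p z_n$ if both $Z_n/z_n$ and $z_n/Z_n$ are bounded in probability.

\begin{theorem}
Suppose that $\eps$ has index $\alpha<2$. For every $p$ and every $\Lambda\le\infty$,
\[
\MSE\asymp_p s_n^2\longrightarrow\infty .
\]
If $\Lambda<\infty$, then also $s_n^2/\ISE=O_p(1)$.
\end{theorem}

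The second statement shows that prediction at new points fails too. For the converse
we need one more condition.

\smallskip\noindent
(C3) $p=1$, $\Lambda<\infty$ and $\EE\eps=0$. Each $f_i$ is H\"older of order $\beta>0$
on $[0,1]$ and is not a multiple of the function $x$.
\smallskip

If $\eps$ has index $2$, define
\begin{equation}\label{kappa}
\kappa=\liminf_{n\to\infty}\frac{L(\sqrt n)}{s_n^2}\in[0,1].
\end{equation}
This is the lowest limiting share of $\sum_j\eps_{ij}^2$ that comes from errors with
$|\eps_{ij}|\le\sqrt n$.

\begin{theorem}
(i) If $\eps$ is not in the normal domain of attraction, then $\MSE$ is not bounded in
probability. This holds for every $p$ and every $\Lambda\le\infty$.

\noindent Suppose now that $\eps$ is in that domain and that (C3) holds.

\noindent(ii) If $\kappa<1/2$, then $\MSE$ is not bounded in probability.

\noindent(iii) If $\kappa>1/2$, then for some constant $C$,
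\[
\MSE+\ISE=O_p\bigl\{s_n^2(\log n)^C\,n^{-2\beta/(2\beta+1)}\bigr\}.
\]
\end{theorem}

In (iii) we have $s_n^2=n^{o(1)}$, so the exponent is the minimax exponent for Gaussian
errors. The estimator knows neither $\beta$ nor the error law.

The constant $1/2$ has a simple explanation, which the proofs make precise. Take $p=1$,
a small $\lambda$, and a lengthscale so short that only a small fraction $d=nh$ of the
points has a neighbour within distance $h$. The largest $1/d$ or so errors then sit at
isolated points. If the other errors carry a share $\kappa'$ of the sum of squares,
expansion of \eqref{profile} gives
\[
F-n\log\|y\|^2\approx\sqrt\pi\,\lambda^2nd\,(\kappa'-\tfrac12).
\]
The term $-\frac12$ comes from the determinant and $\kappa'$ from the quadratic form. So
for $\kappa'<1/2$ a spurious short-range correlation lowers $F$ by order $nd$. Fitting
the true function lowers it only by order $n/s_n^2$. The two gains meet at
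$d\approx s_n^{-2}$, and there $\kappa'$ is the share in \eqref{kappa}.

The prior of \citet{WLS} has a polynomial tail in $w$, so such a lengthscale costs only
$O(\log n)$. A lighter tail, of the kind used by \citet{VZ} for Gaussian errors,
removes the problem.

\begin{theorem}
Suppose that (C3) holds and that $\eps$ has index $\alpha\in(1,2]$. Give each $w_{i,1}$
an exponential prior, and keep the other priors. Then for some constant $C$,
\[
\MSE+\ISE=O_p\bigl\{(\log n)^C(s_n^2/n)^{\beta/(\beta+1)}\bigr\}=o_p(1).
\]
\end{theorem}

\section{Examples}
\subsection{Student errors}

Assume (C3), and let $\eps$ have the $t_\alpha$ distribution. For $\alpha>2$ the variance
is finite, so $s_n$ is bounded and $\kappa=1$. For $\alpha=2$ we have $L(t)\sim2\log t$
and $s_n^2\sim\log n$, so again $\kappa=1$. Paths drawn from the kernel \eqref{kernel}
with $v_i,w_{i,1}>0$ satisfy the requirements on $f_i$ for every $\beta$, almost surely.
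For such functions Theorems 1 and 2 give
\[
\MSE=O_p(n^{-1+\delta})\ \text{ for every }\delta>0\quad(\alpha\ge2),\qquad
\MSE\asymp_p n^{2/\alpha-1}\quad(\alpha<2).
\]
The exponent therefore jumps by at least one at $\alpha=2$, and the $t_2$ law used by
\citet{WLS} is the heaviest Student law for which the predictor is consistent. With the
prior of Theorem 3 and $1<\alpha<2$, the error is $O_p(n^{2/\alpha-2+\delta})$. Up to
$n^\delta$, this is the squared error of a sample mean.

\subsection{Errors near the dividing line}

Let $\eps$ be symmetric, and let $|\eps|$ have density
$t^{-2}\frac{d}{dt}\exp(c\sqrt{\log t})$ for large $t$, where $c>0$. Then
$L(t)\sim\exp(c\sqrt{\log t})$, so all these laws have index $2$. We have
$\log s_n^2=c\sqrt{\log b_n}+o(1)$ and $\log b_n=\log\sqrt n+\log s_n$. Hence
$\sqrt{\log b_n}-(\log\sqrt n)^{1/2}\to c/4$, and $\kappa=e^{-c^2/4}$. Under (C3) the
predictor attains the minimax exponent if $c<2\sqrt{\log2}$, and it is inconsistent if
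$c>2\sqrt{\log 2}$.

\section{Conclusions}

Under independent heavy-tailed errors, the large-sample behaviour of eTPR depends on the
estimated lengthscale and its prior, and the degrees of freedom play no part. Theorem 1
and Theorem 2(i) apply to the original estimator in every dimension. The other results
are proved only for $p=1$ and $\Lambda<\infty$, and the case $\kappa=1/2$ is left open.
All the results are asymptotic, so they do not conflict with the gains that
\citet{WLS} report for $n=10$. The failure also relies on the uneven spacings of a random
design. We do not treat equally spaced designs.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

The letters $c,C$ denote positive constants, and $\ell$ denotes a fixed power of
$\log n$. All three may change from line to line. We write ``whp'' for ``with probability
tending to one''. Inside a Euclidean norm or product, a function stands for its vector
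of values at the design points. Put
\[
S=\|\eps\|^2,\qquad s=s_n,\qquad D(\theta)=F(\theta)-n\log S .
\]

Let $\|\cdot\|_h$ be the reproducing kernel norm of the exponential factor in
\eqref{kernel}. The predictor at $\theta$ is $\hat f(x)=g(x)+u^\top x$, where $(g,u)$
minimizes $\|y-g-Xu\|^2+\|g\|_h^2/\lambda+u^\top A^{-1}u$, with $u_q=0$ if $a_q=0$. The
minimum is $Q$, and the fitted vector is $\hat y=y-R^{-1}y$. Hence
\begin{gather}
\|y-\hat y\|^2+\|g\|_h^2/\lambda\le Q\le\|y\|^2,\qquad
\|\hat y\|\le\|y\|,\qquad y^\top\hat y=\|y\|^2-Q,\label{basic}\\
Q\ge\min_u\,(y-Xu)^\top(I+\lambda G)^{-1}(y-Xu),\qquad
\log|R|\ge\log|I+\lambda G|\ge0 .\label{dropA}
\end{gather}
Put $E=G-I$, $\rho=\lambda/(1+\lambda)$, $\Omega=I+\rho E=(I+\lambda G)/(1+\lambda)$ and
$U=\rho^2E^2\Omega^{-1}$. The diagonal of $E$ is zero, and
$\log(1+z)\ge z-z^2/(1+z)$ for $z>-1$. Therefore
\begin{equation}\label{omega}
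\begin{gathered}
\Omega\succeq(1-\rho)I,\qquad\Omega^{-1}=I-\rho E+U,\\
\log|\Omega|\ge-\tr U\ge-(1+\lambda)\rho^2\tr E^2 .
\end{gathered}
\end{equation}
Let $V=\prod_q\min(h_q,1)$. Since $0\le E_{12}\le1$ and $\EE(E_{12}\mid x_1)\le CV$, both
$Z=\sum_{j,l}E_{jl}$ and $Z=\tr E^2$ satisfy
\begin{equation}\label{ustat}
\EE Z\le Cn^2V,\qquad \Var Z\le C(n^2V+n^3V^2).
\end{equation}

We use two facts from \citet[VIII.9]{Feller}. If $\eps$ has index $\alpha$, then
$t^2\PP(|\eps|>t)/L(t)\to(2-\alpha)/\alpha$. If this ratio tends to $0$, then $\eps$ has
index $2$. Truncation at multiples of $b_n$ gives the following standard consequences.
For $\alpha=2$ we have $S/b_n^2\to1$ and $\max_j\eps_j^2/S\to0$ in probability. For
$\alpha<2$ we have $S\asymp_p b_n^2$, and for each $\gamma>0$ there is a fixed $k$ such
that the $k$ largest $\eps_j^2$ sum to at least $(1-\gamma)S$ with probability at least
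$1-\gamma$, for large $n$.

\subsection*{Inconsistency}

For a fixed finite $\lambda_0\in(0,\Lambda]$ and a scalar $h$, write
$\theta_h=(\lambda_0,(h,\dots,h),0)$.

\begin{lemma}\label{reduce}
For any deterministic $h=h_n\in[n^{-2},1]$, whp
\[
\sum_iF_i(\hat\theta_i)\le\sum_iF_i(\theta_h)+C\log^2n .
\]
For $p=1$ and an exponential prior of rate $c_0$ on $w_{i,1}$, the same holds with
$F_i(\theta)+2c_0h^{-2}$ in place of $F_i(\theta)$, where $h$ is the lengthscale of
$\theta$.
\end{lemma}

\begin{proof}
With $t=Q/\{2(\nu-1)\sigma^2\}$, the likelihood of one curve is
\[
\Gamma(n/2)\,\pi^{-n/2}e^{-F/2}\,\psi_\nu(t),\qquad
\psi_\nu(t)=\frac{t^{n/2}(1+t)^{-n/2-\nu}}{B(n/2,\nu)} .
\]
As a function of $\log t$, $\psi_\nu$ is the density of $\log Z_1-\log Z_2$, for
independent gamma variables of shapes $n/2$ and $\nu$. It is at most the maximum of the
density of $\log Z_1$, so $\psi_\nu\le\sqrt n$ for all $\nu$. The prior densities are
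bounded. Thus, apart from a term free of the parameters, the log posterior is everywhere
at most $-\frac12\sum_iF_i+C\log n$.

Now evaluate it at $\lambda_i=\lambda_0$, $h_{i,q}=h$, $A_i=n^{-3}I$, $\nu=2$ and
$\sigma^2=\min_iQ_i/n$. Whp $1\le\|y_i\|^2\le n^C$ by (C2). Then all the parameters lie in
$[n^{-C},n^C]$, so the log prior is at least $-C\log^2n$. Also $n/2\le t_i\le n^C$, so
$\psi_2(t_i)\ge n^{-C}$. Since $n^{-3}XX^\top\preceq pn^{-2}I$, replacing $A_i$ by $0$
changes $F_i$ by $O(1/n)$. This proves the first claim. For the second, keep the term
$-c_0\sum_iw_{i,1}$ of the log prior on both sides.
\end{proof}

\begin{lemma}\label{gain}
Suppose that $\EE\eps^2=\infty$. Let $0<\kappa_1<\kappa_2<1/2$ and $\gamma>0$. There are
$\lambda_0,\delta,c>0$ with the following property. For integers
$1\le k=k_n\le\sqrt n$, let $h^p=\delta/(nk)$, and let $\mathcal A$ be the event that the
$k$ largest $\eps_j^2$ sum to at least $(1-\kappa_1)S$. Then
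\[
\PP\bigl\{F(\theta_h)\le n\log\|y\|^2-cn/k\bigr\}
\ge(1-\kappa_1/\kappa_2-\gamma)\PP(\mathcal A)-o(1).
\]
\end{lemma}

\begin{proof}
We have $F(\theta_h)=\log|\Omega|+n\log(y^\top\Omega^{-1}y)$. By \eqref{omega} and
$\log(1+z)\le z-z^2/2+z^3/3$,
\begin{equation}\label{expand}
F(\theta_h)-n\log\|y\|^2\le-\frac{\rho^2}2\tr E^2+\frac{\rho^3}3\tr E^3
+\frac n{\|y\|^2}\Bigl(\frac{\rho^2\|Ey\|^2}{1-\rho}-\rho\,y^\top Ey\Bigr).
\end{equation}
Put $d=nh^p=\delta/k$ and $\zeta=n\EE E_{12}^2\sim\pi^{p/2}d$. By \eqref{ustat},
$\tr E^2=n\zeta(1+o_p(1))$. Also $\tr E^3\ge0$ and $\EE\tr E^3\le Cnd^2$. So for small
$\delta$ we have $\tr E^3\le n\zeta$ with probability at least $1-\gamma/2$.

Infinite variance gives $S/n\to\infty$ and $\|y\|^2/S\to1$ in probability. For every $M$,
$\|\eps\|_1\le nM+(S\,\#\{j:|\eps_j|>M\})^{1/2}$. Hence $(\|\eps\|_1+n)^2=o_p(nS)$.
Now condition on the errors, and use $|y_j|\le|\eps_j|+C$ together with
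\[
\EE E_{jl}\le Cd/n,\qquad\EE(E^2)_{jl}\le Cd^2/n\quad(j\ne l),\qquad
\EE(E^2)_{jj}\le\zeta .
\]
Markov's inequality gives $y^\top Ey=o_p(dS)$ and
$\|Ey\|^2\le\sum_j\eps_j^2(E^2)_{jj}+o_p(dS)$.

Let $J$ index the $k$ largest errors, and fix $\kappa_3\in(\kappa_2,1/2)$. On $\mathcal A$,
the terms with $j\notin J$ in the last sum have conditional mean at most
$\kappa_1\zeta S$. They total at most $\kappa_2\zeta S$ with conditional probability at
least $1-\kappa_1/\kappa_2$. Next, the probability that some point of $J$ has another
design point within distance $rh$ is at most $Cr^p\delta$. The terms $\eps_j^2E_{jl}^2$
with $j\in J$ and $|x_j-x_l|>rh$ have total conditional mean at most
$dS\int_{|z|>r}e^{-|z|^2}dz$. Take $r$ large and then $\delta$ small. The terms with
$j\in J$ then total at most $(\kappa_3-\kappa_2)\zeta S$ with conditional probability at
least $1-\gamma/2$.

On these events the right side of \eqref{expand} is at most
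\[
\rho^2n\zeta\Bigl(-\frac12+\frac\rho3+\frac{\kappa_3}{1-\rho}+o_p(1)\Bigr).
\]
It remains to take $\lambda_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The upper bound on $\MSE$ follows from $\|\hat y\|\le\|y\|$. Fix a small $\gamma$. Apply
Lemma~\ref{gain} to each curve, with $\kappa_1=\gamma$, $\kappa_2=1/4$ and a fixed $k$ for
which $\PP(\mathcal A)\ge1-\gamma$. By Lemma~\ref{reduce} there is $c_1>0$ such that, with
probability at least $1-6m\gamma-o(1)$, some curve satisfies
\begin{equation}\label{big}
F(\hat\theta)\le n\log\|y\|^2-c_1n .
\end{equation}
For this curve $Q\le e^{-c_1}\|y\|^2$. By \eqref{basic},
$y^\top\hat y\ge(1-e^{-c_1})\|y\|^2$, and so $\|\hat y\|\ge(1-e^{-c_1})\|y\|$. Since $f$ is
bounded, this gives the lower bound on $\MSE$.

Let $\Lambda<\infty$, and let $\tau>0$ be small. Outside a further event of probability
$\gamma+o(1)$, the set $J$ of a fixed number of largest errors satisfies
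$\|y_{J^c}\|\le\tau\|y\|$, for every curve. Here $y_J$ is $y$ with the entries outside $J$
set to zero. Then $y_J^\top\hat y\ge(1-e^{-c_1}-\tau)\|y\|^2$. Hence
$|\hat f(x_j)|\ge c\|y\|$ for some $j\in J$.

We claim that \eqref{big} forces $V>\tau/n$. Any $h$ with $V\le\tau/n$ can be increased to a
vector with entries in $\{\infty,1/2,1/4,\dots\}$ and with $\tau/n\le V\le2^p\tau/n$. There
are $O(\log^pn)$ such vectors. By \eqref{ustat} and monotonicity, whp
$\tr E^2\le\sum E_{jl}\le C\tau n$ for all $h$ with $V\le\tau/n$. For these $h$,
\eqref{omega} gives $\log|R|\ge n\log(1+\lambda)-C\tau n$.

Let $z=y_J-e$, where $e$ is the projection of $y_J$ on the column space of $X$. Whp the
entries of $e$ are $O(\|y\|/n)$, so $e^\top Ge=o(\|y\|^2)$. Some $h_q$ is at most
$n^{-1/p}$, while whp the points of $J$ differ by at least $1/\log n$ in every coordinate.
Hence $y_J^\top Gy_J\le(1+o(1))\|y\|^2$. Since $X^\top z=0$,
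\[
Q\ge\frac{(z^\top y)^2}{z^\top Rz}\ge\frac{(1-\tau^2)^2-o(1)}{1+\lambda}\,\|y\|^2 .
\]
Thus $F\ge n\log\|y\|^2-C\tau n$, with $C$ depending only on $p$ and $\Lambda$. For small
$\tau$ this contradicts \eqref{big}, which proves the claim.

By \eqref{basic} and the reproducing property, $|g|\le\sqrt\Lambda\|y\|$ and
$|\partial_qg|\le\sqrt\Lambda\|y\|/h_q$. From $Xu=\hat y-g$ we get $|u|\le C\|y\|$.
Therefore $|\hat f|\ge c\|y\|/2$ on a box in $[0,1]^p$ of volume at least $c'V$. It follows
that $\int\hat f^2\ge c''\|y\|^2/n$, which is the bound on $\ISE$.
\end{proof}

\begin{proof}[Proof of Theorem 2(i)]
Here $\EE\eps^2=\infty$, and $t^2\PP(|\eps|>t)\ge cL(t)$ along a sequence $t\to\infty$.
Take $n=\lceil1/\PP(|\eps|>t)\rceil$. For fixed $k$, exactly $k$ errors exceed $t$ in
absolute value with probability tending to $e^{-1}/k!$. Given this, the squares of the
others have total mean at most $2nL(t)\le Ct^2$, with $C$ free of $k$. They sum to at most
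$2Ct^2$ with probability at least $1/2$. So for a large fixed $k$, the event $\mathcal A$
with $\kappa_1=1/8$ has probability bounded away from zero. Apply Lemma~\ref{gain} with
$\kappa_2=\gamma=1/4$ to the $m$ independent curves, and then Lemma~\ref{reduce}. With
probability bounded away from zero, \eqref{big} holds for some curve. For that curve
$\|\hat y\|^2/n\ge c\|y\|^2/n$, which tends to infinity in probability.
\end{proof}

\subsection*{The criterion for one covariate}

From now on (C3) holds and $\eps$ has index $\alpha\in(1,2]$. Write $d=nh$. By
\eqref{ustat} at dyadic $h$ and monotonicity, whp
\begin{equation}\label{edges}
\tr E^2\le\sum_{j,l}E_{jl}\le Cn\max(d,n^{-1/4})\qquad\text{for all }h\le1 .
\end{equation}
Whp all $\eps_j$ equal $\eps_j'=\eps_j1(|\eps_j|\le b_n\log n)$. Since $\alpha>1$, summing
over dyadic ranges gives $\EE\{|\eps|1(|\eps|>t)\}\le CL(t)/t$. Hence
$\EE\eps_j'^2+n(\EE\eps_j')^2\le\ell s^2$. For a symmetric matrix $B$ depending only on the
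design, centring the $\eps_j'$ gives, conditionally on the design,
\begin{equation}\label{quad}
\EE\,\eps'^\top B\eps'\le\ell s^2\tr B\quad(B\succeq0),\qquad
\EE\Bigl(\sum_{j\ne l}B_{jl}\eps_j'\eps_l'\Bigr)^2\le\ell s^4\tr B^2 .
\end{equation}
By Markov's inequality these bounds hold whp for $\eps$ itself, without the expectations
and with a larger $\ell$, simultaneously for any polylogarithmic number of matrices.

Fix an even Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$,
equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\phi_h(x)=\phi(x/h)/h$ and
$H=\lambda G(I+\lambda G)^{-1}$.

\begin{lemma}\label{long}
(a) If $\lambda\le4\Lambda$ and $H$ is formed from at most $n$ points in an interval of
length $r$, then $\tr H\le\ell(1+r/h)$.

\noindent(b) Whp $Q\ge S+\frac12\|\hat y-f\|^2-\ell s^2(1+1/h)$ for all $\theta$ with
$h\ge1/n$.

\noindent(c) For deterministic $h\in[1/n,1]$, whp
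$D(\theta_h)\le\ell(1/h+nh^{2\beta}/s^2)$.

\noindent(d) For deterministic $h_0\in[n^{-1+c},1]$, whp
$\int_0^1(\hat f-f)^2\le\ell(\|\hat y-f\|^2/n+h_0^{2\beta})$ for all $\theta$ with
$h\ge h_0$.
\end{lemma}

\begin{proof}
Let $N=\lceil\log n\rceil$, and let $\mathcal V(h')$ be the piecewise polynomials of degree
below $N$ on consecutive cells of length $h'$. The reproducing property gives
$|g^{(N)}|\le(2^NN!)^{1/2}h^{-N}\|g\|_h$. If $h\ge h'$, Taylor's formula places $g$ within
uniform distance $(2^N/N!)^{1/2}\|g\|_h$ of $\mathcal V(h')$. This factor is smaller than
every power of $1/n$. For the predictor, $\|g\|_h\le n^C$ whp by \eqref{basic}.

(a) Let $P$ project on the value vectors of $\mathcal V(h)$. The matrix $G^{1/2}$ maps the
Euclidean unit ball onto the value vectors of $\{\|g\|_h\le1\}$. So
$\tr H\le\operatorname{rank}P+\lambda\tr\{(I-P)G(I-P)\}\le\operatorname{rank}P+1$.

(b) Let $h'$ be the largest dyadic number not exceeding $\min(h,1)$, and let $P$ project on
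the span of $f$ and $\mathcal V(h')$. Then
$2\eps^\top(\hat y-f)\le\frac12\|\hat y-f\|^2+2\|P\eps\|^2+1$. By \eqref{quad}, whp
$\|P\eps\|^2\le\ell s^2/h'$ for all these $h'$. Now use $Q\ge\|y-\hat y\|^2$.

(c) We approximate by convolution, as in \citet{VZ}. Extend $f$ to a compactly supported
H\"older function and put $g_0=\phi_h*f$. Then $\|f-g_0\|_\infty\le Ch^\beta$, and the
Fourier formula for the norm gives $\|g_0\|_h^2\le C/h$. By \eqref{quad}, whp
\[
Q\le\|y-g_0\|^2+C/h\le S+\ell(s^2+nh^{2\beta}+1/h).
\]
Also $S\ge ns^2/\ell$ whp, and $\log|R|\le\{1+\log(1+\Lambda n)\}\tr H\le\ell/h$ by (a).

(d) Take a dyadic $h'\in(h_0/2,h_0]$. Then $\hat f-f$ is within uniform distance
$Ch_0^\beta$ of some $q\in\mathcal V(h')$. Split each cell into $8N^2$ equal parts. Whp each
part contains at least half of its expected number of points. By Markov's polynomial
inequality, each cell has a part on which $|q|$ is at least half of its maximum over the
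cell. Hence $\int_0^1q^2\le CN^2\|q\|^2/n$.
\end{proof}

The next three lemmas treat short lengthscales. In them $\eps$ has index $2$, and
$\eta\in(0,1)$ is fixed. Put $\omega_j=\eps_j^2/S$, or $1/n$ if $S=0$. These weights are
independent of the design and have mean $1/n$.

\begin{lemma}\label{strong}
For every $\gamma>0$ there is $T$ such that, with probability at least $1-\gamma-o(1)$,
$D(\theta)\ge1/h$ for all $\theta$ with $h\le n^{-\eta}$ and $t:=\lambda d\ge T$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $T$, and $d\ge t/\Lambda$ is large.
Comparison of spectral densities gives
\begin{equation}\label{loewner}
G_{h_2}\preceq(h_2/h_1)G_{h_1}\qquad(h_1\le h_2).
\end{equation}

\emph{The determinant.} First let $h$ be dyadic, and consider the $1/(4h)$ intervals
$[4lh,(4l+1)h]$. Each contains fewer than $d/2$ points with probability at most
$4/d\le1/4$, and these events are negatively correlated. By Chebyshev's inequality, at
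least half of the intervals contain $\lceil d/2\rceil$ points, except with probability
$Ch$. These probabilities sum to $o(1)$ over dyadic $h\le2n^{-\eta}$.

Choose $\lceil d/2\rceil$ points in each such interval, and compress $G$ to the normalized
indicator vectors of these groups. The result is $\lceil d/2\rceil$ times a matrix with
diagonal entries at least $e^{-1/2}$ and off-diagonal row sums at most
$2\sum_{r\ge1}e^{-9r^2/2}<0.03$. So $G$ has at least $1/(8h)$ eigenvalues of size at least
$d/4$. For general $h$, round up and use \eqref{loewner}. This gives
\begin{equation}\label{det}
\log|R|\ge\frac{\log(1+t/4)}{16h}.
\end{equation}

\emph{The leverages.} Consider the $O(\log^2n)$ pairs of powers of two $(\lambda,h)$ with
$\lambda\le4\Lambda$, $h\le n^{-\eta}$ and $t\ge T$. Let $\mathsf k_x$ be the exponential
kernel centred at $x$. Then
\begin{equation}\label{lev}
H_{jj}=\min_{z\in\mathbb R^n}\Bigl\{\|z\|^2
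+\lambda\Bigl\|\mathsf k_{x_j}-\sum_lz_l\mathsf k_{x_l}\Bigr\|_h^2\Bigr\}\le1 .
\end{equation}
Call $j$ interior if $x_j$ is at distance at least $2hd^{\eta/2}$ from $0$ and $1$. On each
side of an interior $x_j$, place $\lceil d^{(1+\eta)/2}\rceil$ consecutive cells of length
$h/\sqrt d$. Call $j$ regular if each of these cells contains at least $\sqrt d/2$ points.

For regular $j$, let $W=\sqrt{2\log t}$ and $\psi(x)=\phi_{h/W}(x-x_j)$. Define $z$ by
sharing the integral of $\psi$ over each cell equally among the points of the cell. By the
Cauchy--Schwarz inequality, $\|z\|^2\le(2h/d)\int\psi^2\le CW/d$. The spectral
representation gives
\[
\Bigl\|\mathsf k_{x_j}-\int\psi(x)\mathsf k_x\,dx\Bigr\|_h^2\le\PP\{|N(0,1)|>W\}\le1/t .
\]
The integral of $|\psi|$ outside the cells is at most $C/\sqrt d$, and
$\|\mathsf k_x-\mathsf k_{x'}\|_h\le|x-x'|/h\le1/\sqrt d$ within a cell. Hence
$H_{jj}\le CW/d+C\lambda(1/t+1/d)\le CW/d$.

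An index is interior but not regular with probability at most $Cde^{-c\sqrt d}$. So the total
$\omega$-weight of these indices exceeds $1/d$ with probability at most
$Cd^2e^{-c\sqrt d}$. Regularity does not involve $\lambda$, and the sum of these
probabilities over dyadic $h$ with $d\ge T/(4\Lambda)$ is below $\gamma$ for large $T$.

By \eqref{lev}, deleting other points can only increase $H_{jj}$. Lemma~\ref{long}(a) thus
bounds the sum of $H_{jj}$ over non-interior $j$ by $\ell d^{\eta/2}$. By Markov's
inequality, their $\omega$-weighted sum is whp at most
$\ell d^{\eta/2}/n\le\ell n^{-\eta/2}/d$, for all the pairs. Altogether,
$\sum_j\omega_jH_{jj}\le C\sqrt{\log t}/d$.

\emph{The quadratic form.} Let $Q^*$ be the minimum of
$(\eps+z)^\top(I+\lambda G)^{-1}(\eps+z)$ over $z$ in the span of $f$ and $X$. By
\eqref{dropA}, $Q\ge Q^*$. We have $S-Q^*=\eps^\top H\eps+\eps^\top B\eps$, where $B$
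depends only on the design, has rank at most two, and satisfies $0\preceq B\preceq I$. Also
$\tr H^2\le\ell/h$. By \eqref{quad}, the term $\eps^\top B\eps$ and the off-diagonal part
of $\eps^\top H\eps$ are whp at most $\ell s^2h^{-1/2}=o(S/d)$. So for all the pairs,
\begin{equation}\label{Qstar}
Q^*\ge S\bigl(1-C\sqrt{\log t}/d\bigr).
\end{equation}
For general $(\lambda,h)$, take powers of two $h'\in(h/2,h]$ and
$\lambda'\in[2\lambda,4\lambda)$. Then $\lambda G_h\preceq\lambda'G_{h'}$ by
\eqref{loewner}, and $t\le\lambda'nh'\le4t$. So \eqref{Qstar} holds in general, with a
larger $C$. Together with \eqref{det}, it gives
$hD\ge\frac1{16}\log(1+t/4)-C\sqrt{\log t}$. This is at least $1$ for large $T$.
\end{proof}

Fix $T$, and let $\Theta$ be the set of $(\lambda,h)$ with $0<\lambda\le\Lambda$,
$h\le n^{-\eta}$ and $\lambda d\le T$. For a probability vector $\chi$, put
$U_\chi=\sum_j\chi_jU_{jj}$. Put also $\bar U=n^{-1}\tr U$. The next proof uses the moment
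method, which is standard for such matrices \citep[see e.g.][]{Bord}.

\begin{lemma}\label{lln}
Let $d_n\in[n^{-1/4},1]$, and let $\chi$ be a random probability vector, independent of the
design, with $\|\chi\|^2=o_p(d_n)$. Uniformly over $(\lambda,h)\in\Theta$ with $d\ge d_n$,
\[
U_\chi=\bar U(1+o_p(1)),\qquad c\rho^2d\le\bar U\le C\rho^2d\ \text{ whp}.
\]
Moreover $\tr E^3\le nd\,(Cd+o_p(1))$ uniformly over $d_n\le d\le1$.
\end{lemma}

\begin{proof}
For $k\ge2$ put $M_{jk}=(E^k)_{jj}/\{d(1+d)^{k-2}\}$. Expand $(E^k)_{11}$ over closed walks
from $1$, and group the walks by their pattern of repeated vertices. There are at most
$k^k$ patterns, each with $r\in[1,k-1]$ vertices other than $1$. Bound the factors outside
a spanning tree by one and integrate along the tree. A pattern then contributes at most
$(\sqrt{2\pi}\,d)^r$ to the mean. Hence, uniformly in $h\le n^{-\eta}$,
\begin{equation}\label{means}
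\EE M_{1k}\le(Ck)^k,\qquad\EE M_{12}\to\sqrt\pi,\qquad\EE M_{13}\le Cd/(1+d).
\end{equation}
The same count gives
\begin{equation}\label{vars}
\Var M_{1k}\le C_k(1/d+h),\qquad\Cov(M_{1k},M_{2k})\le C_k(1+d)/(nd).
\end{equation}
Indeed, given $x_1$, two walks from $1$ are independent unless they share another vertex.
In that case their union has between $1$ and $2k-3$ other vertices, and such pairs
contribute at most $C_kd(1+d)^{2k-4}$ before normalization. The conditional mean of $M_{1k}$
differs from the constant obtained by integrating over $\mathbb R$ by at most
$C_k\exp\{-c_k\min(x_1,1-x_1)^2/h^2\}$. This accounts for the term $h$. Finally, walks from
$1$ and from $2$ are independent unless they meet. Their union then has $r\in[2,2k-1]$
vertices in all, and such pairs contribute at most
$C_kn^{r-2}h^{r-1}\le C_kh(1+d)^{2k-3}$.

Let $Z_k(h)=\sum_j\chi_jM_{jk}-\EE M_{1k}$. By \eqref{vars},
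\[
\EE(Z_k^2\mid\chi)\le C_k\bigl\{\|\chi\|^2(1/d+h)+(1+d)/(nd)\bigr\}.
\]
The same bound holds for $hZ_k'(h)$. This is because $h\,\partial_h$ replaces one factor
$e^{-z^2/2}$ of a walk by $z^2e^{-z^2/2}$, and multiplies the normalization by a bounded
factor. On a dyadic interval, $\sup Z_k^2\le C\int\{Z_k^2+(hZ_k')^2\}\,dh/h$. Summing over
these intervals bounds $\EE(\sup_hZ_k^2\mid\chi)$ by $C_k\|\chi\|^2/d_n+o(1)$. Therefore
\begin{equation}\label{moments}
\sup_h|Z_k(h)|=o_p(1)\qquad\text{for every }k\ge2 .
\end{equation}
This applies also to the uniform weights. With \eqref{means} it proves the claim on
$\tr E^3$.

By the spectral theorem for $E/(1+d)$, there is a positive measure $\mu_\chi$ with
\[
\int z^{k-2}\mu_\chi(dz)=\sum_j\chi_jM_{jk},\qquad
U_\chi=\rho^2d\int\frac{\mu_\chi(dz)}{1+\tau z},
\]
where $\tau=\rho(1+d)\le1+T$. On its support $1+\tau z\ge1/(1+\Lambda)$. Let $\bar\mu$ be
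this measure for the uniform weights, and let $\bar M_k=n^{-1}\sum_jM_{jk}$. By the
Cauchy--Schwarz inequality, $\bar U/(\rho^2d)$ lies between
$\bar M_2^2/(\bar M_2+\tau\bar M_3)$ and $(1+\Lambda)\bar M_2$. This gives the bounds on
$\bar U$.

Every subsequence has a further subsequence on which \eqref{moments} holds almost surely,
for all $k$ and both weight vectors. Fix such an outcome and any sequence
$(\lambda_n,h_n)$ in the stated range. Pass to a subsequence on which $\tau$ and all
$\EE M_{1k}$ converge. By \eqref{means} the limiting moments satisfy Carleman's condition,
so $\mu_\chi$ and $\bar\mu$ converge weakly to the same measure. On their supports the
integrand equals $1/\max\{1+\tau z,(1+\Lambda)^{-1}\}$, which is bounded and converges
locally uniformly. Hence $(U_\chi-\bar U)/(\rho^2d)\to0$. As $(\lambda_n,h_n)$ was
arbitrary, the convergence is uniform.
\end{proof}

\begin{lemma}\label{weak}
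There is $c_2>0$ such that whp, for all $\theta$ with $(\lambda,h)\in\Theta$,
\begin{equation}\label{Delta}
D(\theta)\ge\Delta+c_2n/s^2,\qquad\text{where }\Delta=\log|\Omega|+n\log(1+U_\omega).
\end{equation}
For each fixed $d_0>0$, whp $\Delta\ge0$ on the part of $\Theta$ where $d\ge d_0$. If
$\kappa>1/2$, then whp $\Delta\ge-c_2n/(2s^2)$ on all of $\Theta$.
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{Delta}.} We first show that whp, uniformly on $\Theta$,
\begin{equation}\label{offdiag}
\Bigl|\sum_{j\ne l}(\Omega^{-1})_{jl}\eps_j\eps_l\Bigr|
+|f^\top\Omega^{-1}\eps|+|X^\top\Omega^{-1}\eps|\le\ell s^2\sqrt n .
\end{equation}
Cover the range $h\ge n^{-3}$ by $O(\log n)$ rectangles $h_0\le h\le2h_0$,
$0\le\rho\le\rho_0$, with $\rho_0=\min\{\Lambda/(1+\Lambda),T/(nh_0)\}$. Whp every interval
of length $h$ contains at most $\ell(1+d)$ points, for all $h$. Then $E$ and
$h\,\partial_hE$ have operator norms at most $\ell(1+d)$. So, in the coordinates
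$(h/h_0,\rho/\rho_0)$, the matrix $\Omega^{-1}$, its first derivatives and its mixed
derivative have operator norms at most $\ell$. On a unit square,
\[
\sup|Z|\le\iint\bigl(|Z|+|\partial_1Z|+|\partial_2Z|+|\partial_1\partial_2Z|\bigr).
\]
Apply \eqref{quad} under the integral, and then Markov's inequality. This gives
\eqref{offdiag} for $h\ge n^{-3}$. Whp all spacings exceed $n^{-5/2}$, so for smaller $h$
the norm of $E$ is at most $ne^{-n/2}$. There \eqref{offdiag} follows from the case
$\rho=0$.

Let $z=f-Xu$. As $f$ is not a multiple of $x$, whp $\|z\|^2\ge cn(1+u^2)$ for all $u$. By
\eqref{edges} and $\rho d\le T$, we have $z^\top\Omega z\le Cn(1+u^2)$. Therefore
$z^\top\Omega^{-1}z\ge\|z\|^4/(z^\top\Omega z)\ge cn(1+u^2)$. Since
$(\Omega^{-1})_{jj}=1+U_{jj}$, \eqref{offdiag} and \eqref{dropA} give
$(1+\lambda)Q\ge S(1+U_\omega)+cn$. Now $1\le1+U_\omega\le1+\Lambda$, $S\le2ns^2$ whp, and
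$s$ is bounded below. This proves \eqref{Delta}.

\emph{The range $d\ge d_0$.} Let $\xi$ be a uniformly chosen eigenvalue of $\rho E$, and let
$Y=1/(1+\xi)\le1+\Lambda$. In this paragraph moments refer to this choice alone. The means
of $\xi$, $Y$ and $\xi Y$ are $0$, $1+\bar U$ and $-\bar U$. By \eqref{edges} and
Lemma~\ref{lln}, $\Var\xi\le C\bar U$. The Cauchy--Schwarz inequality then gives
$\Var Y\ge\bar U^2/\Var\xi\ge c\bar U$. By strong concavity of the logarithm on
$(0,1+\Lambda]$,
\[
\log|\Omega|+n\log(1+\bar U)\ge\frac{n\Var Y}{2(1+\Lambda)^2}\ge cn\bar U .
\]
Since $\|\omega\|^2\le\max_j\omega_j=o_p(1)$, Lemma~\ref{lln} applies to $\omega$ with
$d_n=\min(d_0,1)$. Hence $\Delta\ge(c-o_p(1))n\bar U$.

For the rest of the proof let $\kappa>1/2$, and put $d_n=\delta/s^2$ with $\delta$ small.

\emph{The range $d\le d_n$.} By \eqref{omega} and \eqref{edges},
$\Delta\ge\log|\Omega|\ge-C\delta n/s^2$. Choose $\delta$ with $C\delta\le c_2/2$.

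\emph{The range $d_n\le d\le d_0$.} Let $S'=\sum_j\eps_j^21(|\eps_j|\le\sqrt n)$ and
$\chi_j=\eps_j^21(|\eps_j|\le\sqrt n)/S'$. For each $r\in(0,1)$,
\[
\EE\{\eps^41(|\eps|\le t)\}\le r^2t^2L(t)+t^2\{L(t)-L(rt)\}.
\]
By slow variation the left side is $o(t^2L(t))$. Consequently
\begin{equation}\label{bulk}
S'=nL(\sqrt n)(1+o_p(1)),\qquad\|\chi\|^2=o_p\bigl(1/L(\sqrt n)\bigr).
\end{equation}
As $\kappa>0$, we have $\|\chi\|^2=o_p(d_n)$. Since $U_{jj}\ge0$, Lemma~\ref{lln} gives
$U_\omega\ge(S'/S)U_\chi\ge(\kappa-o_p(1))\bar U$. On the other hand, for all $z>-1$,
\[
z-\log(1+z)-\frac{z^2}{2(1+z)}=\int_0^z\frac{r^2\,dr}{2(1+r)^2}\le\frac{z^3}6 .
\]
Sum this over the eigenvalues of $\rho E$. For $d_0\le1$, Lemma~\ref{lln} gives
\[
-\log|\Omega|\le\tfrac12n\bar U+\tfrac16\rho^3\tr E^3
\le n\bar U\bigl(\tfrac12+Cd_0+o_p(1)\bigr).
\]
As $\bar U\le Cd_0$, we obtain $\Delta\ge n\bar U(\kappa-\frac12-Cd_0-o_p(1))$, with $C$
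free of $d_0$. Choose $d_0$ small. The three ranges then cover $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem 2(iii)]
Take $\eta=1/(2\beta+1)$ and $h_*=n^{-\eta}$, and fix $\gamma>0$. The following statements
hold for all curves with probability at least $1-m\gamma-o(1)$. By Lemma~\ref{long}(c),
$D(\theta_{h_*})\le\ell/h_*$. By Lemma~\ref{long}(b), $D(\theta)\ge-\ell/h_*$ if
$h\ge h_*$. By Lemmas~\ref{strong} and~\ref{weak}, $D(\theta)\ge\min(1/h,cn/s^2)$ if
$h\le h_*$.

Lemma~\ref{reduce} and these lower bounds give $D(\hat\theta)\le\ell/h_*$ for each curve.
Since $\ell/h_*=o(n/s^2)$, it follows that $\hat h\ge h_*/\ell$. Moreover
$Q\le Se^{D/n}\le S+\ell s^2/h_*$ at $\hat\theta$. Lemma~\ref{long}(b) now gives
$\|\hat y-f\|^2/n\le\ell s^2/(nh_*)=\ell s^2h_*^{2\beta}$, and Lemma~\ref{long}(d) gives the
same bound for the integrated error. The powers of $\log n$ do not depend on $\gamma$.
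\end{proof}

\begin{proof}[Proof of Theorem 2(ii)]
Since $\kappa<1$, the variance is infinite and $s\to\infty$. Work along a subsequence on
which $L(\sqrt n)/s^2\to\kappa$. The expected number of errors with $|\eps_j|>\sqrt n$ is
$o(L(\sqrt n))=o(s^2)$. So there are integers $1\le k=o(s^2)$ that bound this number whp.
The proof of \eqref{bulk} used only slow variation, so $S'/S\to\kappa$ in probability.
Hence $\PP(\mathcal A)\to1$ in Lemma~\ref{gain}, for any $\kappa_1\in(\kappa,1/2)$.

Choose $\kappa_2$ and $\gamma$ in that lemma with $\kappa_1/\kappa_2+\gamma<1$. By
Lemma~\ref{reduce}, with probability bounded away from zero, some curve has
$F(\hat\theta)\le n\log\|y\|^2-cn/k$. Since $n\log(\|y\|^2/S)=O_p(n/s^2)=o_p(n/k)$, we may
assume that this curve also has $D(\hat\theta)\le-cn/(2k)$.

Take $\eta=1/2$, and use Lemma~\ref{strong} with an exceptional probability small enough to
leave this event a probability bounded away from zero. We have $k=n^{o(1)}$, so
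Lemma~\ref{long}(b) excludes $\hat h\ge n^{-1/2}$. Lemma~\ref{strong}, and Lemma~\ref{weak}
with $d_0=1$, then show that $(\hat\lambda,\hat h)\in\Theta$ and $n\hat h<1$. By
\eqref{Delta}, \eqref{omega} and \eqref{edges}, $D(\hat\theta)\ge-C\hat\lambda^2n$. Hence
$\hat\lambda^2\ge c/k$. At $\hat\theta$ we have $\tr G=n$ and $\tr G^2\le Cn$, so the
Cauchy--Schwarz inequality gives
\[
\log|R|\ge\tr H\ge\frac{(\hat\lambda n)^2}{\hat\lambda n+\hat\lambda^2\tr G^2}
\ge c\hat\lambda n .
\]
As $F(\hat\theta)\le n\log\|y\|^2$, this implies $Q\le e^{-c\hat\lambda}\|y\|^2$. By
\eqref{basic}, $\|\hat y\|\ge c\hat\lambda\|y\|$. Therefore
$\|\hat y\|^2/n\ge cs^2/k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
All the statements below hold whp. Put $h_*=(s^2/n)^{1/(2\beta+2)}$. By
Lemma~\ref{long}(c), $D(\theta_{h_*})+2c_0h_*^{-2}\le\ell h_*^{-2}$. If $h\ge n^{-2/3}$,
Lemma~\ref{long}(b) gives $D\ge-\ell(1+1/h)$. For every $h$, \eqref{dropA}, and
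\eqref{quad} for the projection on the span of $f$ and $X$, give
\[
Q\ge\frac{\min_u\|y-Xu\|^2}{1+\Lambda n}\ge\frac{S}{2(1+\Lambda n)}.
\]
So if $h<n^{-2/3}$, then $D\ge-Cn\log n\ge-c_0h^{-2}$. In both cases
$D+2c_0h^{-2}\ge c_0h^{-2}-\ell$.

The second part of Lemma~\ref{reduce} now gives $\hat h\ge h_*/\ell$ and
$D(\hat\theta)\le\ell h_*^{-2}$ for each curve. As $\ell h_*^{-2}=o(n)$, we have
$Q\le Se^{D/n}\le S+\ell s^2h_*^{-2}$ at $\hat\theta$. Parts (b) and (d) of
Lemma~\ref{long} bound both errors by
$\ell s^2/(nh_*^2)=\ell(s^2/n)^{\beta/(\beta+1)}$.
\end{proof}

\end{document}
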